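\documentclass[final,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\check{A}}
\newcommand{\cN}{\check{N}}
\newcommand{\cB}{\check{B}}
\newcommand{\cC}{\check{C}}
\newcommand{\cG}{\check{G}}
\newcommand{\cz}{\check{\zeta}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\cL}{\check{\mathcal{L}}}
\newcommand{\Sy}{\mathcal{S}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\begin{frontmatter}

\title{Invertibility Analysis of the Linear Systems in the\\ Bilinear Iterative Rational Krylov Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Large bilinear dynamical systems are often reduced by the Bilinear Iterative Rational Krylov Algorithm (BIRKA). Each step solves two linear systems whose matrix couples the full model to the current iterate. Stability analyses of BIRKA assume that this matrix is invertible, which is known to hold when both models are mean-square stable. We ask which reduced orders remain safe when the full model is not stable. We prove that the matrix is singular at some mean-square stable iterate of order $r$ if and only if a Lyapunov inequality has a nonzero positive semidefinite solution of rank at most $r$. For a strictly dissipative state matrix and symmetric positive semidefinite coupling matrices, we show that $2r\kappa^2\le 1$ excludes this, where $\kappa$ is the constant in a scalar inequality for the full model. If $2r\kappa^2<1$, the objective of BIRKA attains its minimum, even when the $H_2$-norm of the full model is infinite. The factor $2r$ is optimal for every $r$. For a standard heat transfer benchmark with inputs scaled by $\gamma>0$, the $H_2$-norm is infinite on all sufficiently fine meshes. Nevertheless, the linear systems are nonsingular on every mesh, at every mean-square stable iterate of order $r$, exactly when $2r\gamma^2\le 1$.
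\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

Bilinear dynamical systems arise when a control multiplies the state, for example when it regulates the heat exchange across a boundary. With $m$ inputs and $p$ outputs, such a system reads
\begin{equation}\label{eq:system}
\zeta:\ \begin{cases}
\ \dot x(t)=Ax(t)+\sum\limits_{k=1}^m N_kx(t)u_k(t)+Bu(t),\\
\ y(t)=Cx(t),
\end{cases}
\end{equation}
where $A,N_k\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Its generalized Lyapunov operator is
\begin{equation*}
\LL(P)=AP+PA^T+\sum_{k=1}^m N_kPN_k^T .
\end{equation*}
Throughout, \emph{stable} means mean-square stable, that is, all eigenvalues of $\LL$ have negative real part.

If \eqref{eq:system} comes from a partial differential equation, then $n$ grows as the mesh is refined, and one looks for a substitute of small order $r$. Zhang and Lam \cite{ZL} found first-order conditions for such a substitute to be optimal in the $H_2$-norm. Benner and Breiten \cite{BB} turned these conditions into the Bilinear Iterative Rational Krylov Algorithm (BIRKA). Flagg and Gugercin \cite{FG} interpreted them as interpolation of the Volterra series.

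Most of the work in a BIRKA step goes into two linear systems of size $nr$. Choudhary and Ahuja \cite{CA,CA2} studied the effect of solving them inexactly, following the analysis of the linear case in \cite{BGW}. Section~4.1 of \cite{CA} lists the matrices that are assumed to be invertible. One is the matrix of these linear systems. Another, called $\widehat Q$ there, is permutation similar to four copies of the matrix of $-\LL$, and its invertibility is left for further study. The first matrix changes with the iterate, whereas the second belongs to the full model. This suggests the following question. \emph{Given the full model, for which orders $r$ are the linear systems of BIRKA nonsingular at every stable iterate?} Some restriction on the iterate is needed, since an unstable one can mirror an eigenvalue of $A$.

Two extreme cases are understood. If the full model is stable, then every order is safe, because the error system is stable; see, e.g., the proof of Corollary~4.3 in \cite{Red}. Recent work on systems with quadratic outputs obtains solvability from norm bounds on the coupling matrices of both models \cite{FGP}. In the other direction, Jury, Martin and Shamovich \cite[Proposition~4.1]{JMS} treat the discrete-time analogue in the language of noncommutative pencils. For a strictly unstable tuple of $n\times n$ matrices, they construct a stable tuple of size $n$ at which the pencil is singular. These results leave open the case of an unstable full model and $r\ll n$. The usual remedy is to scale the inputs until the full model is stable \cite{BD,Red}. As we show, no fixed scaling achieves this on all meshes for the heat transfer model used in \cite{CA}.

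We answer the question for arbitrary bilinear systems by a rank condition (Theorem~\ref{thm:rank}). When $A+A^T$ is negative definite and the $N_k$ are symmetric positive semidefinite, we obtain the explicit sufficient condition $2r\kappa^2\le1$, with $\kappa$ defined in \eqref{eq:kappa} (Theorem~\ref{thm:coercive}). For the heat transfer model with input scaling $\gamma$, this condition is sharp: on all sufficiently fine meshes, the first order at which a stable iterate can give a singular matrix is
\[
\left\lfloor \frac{1}{2\gamma^2}\right\rfloor+1 .
\]
The objective of BIRKA becomes unbounded below at the same order (Theorem~\ref{thm:heat}).

Section~\ref{sec:birka} recalls the algorithm, and Section~\ref{sec:inv} derives the two invertibility conditions. Section~\ref{sec:analysis} applies them to inexact solves and to models of infinite $H_2$-norm. Section~\ref{sec:models} treats two model problems, and Section~\ref{sec:concl} concludes. We use the following notation and standard facts.
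\begin{enumerate}
\item[a.] All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The relations $P\succeq0$ and $P\succ0$ mean that $P$ is symmetric positive semidefinite and symmetric positive definite, respectively. The $vec$ operator stacks columns, and $\otimes$ is the Kronecker product.
\item[b.] A system is stable if and only if $\LL(P)\prec0$ for some $P\succ0$. In that case $-\LL^{-1}$ preserves positive semidefiniteness and positive definiteness \cite[Chapter~3]{Damm}.
\item[c.] The largest real part of an eigenvalue of $\LL$ is itself an eigenvalue of $\LL$ and of its adjoint $\LL^*$, in both cases with a positive semidefinite eigenvector \cite[Chapter~3]{Damm}.
\item[d.] The squared $H_2$-norm is the sum of the squared $L_2$-norms of all Volterra kernels $Ce^{At_j}N_{k_{j-1}}\cdots N_{k_1}e^{At_1}B$ \cite{ZL}. Expanding $e^{t\LL}$ by variation of constants gives
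\begin{equation}\label{eq:h2}
\|\zeta\|_{H_2}^2=\int_0^\infty\tr\big(C\,e^{t\LL}(BB^T)\,C^T\big)\,dt\in[0,\infty].
\end{equation}
For a stable system this equals $\tr(CPC^T)$, where $\LL(P)=-BB^T$.
\end{enumerate}

\section{The Linear Systems and the Objective of BIRKA}\label{sec:birka}

By an \emph{iterate} of order $r$ we mean any system $\cz:\cA,\cN_1,\ldots,\cN_m,\cB,\cC$ with $r$ states, $m$ inputs and $p$ outputs. We denote its Lyapunov operator by $\cL$. On $\R^{n\times r}$, define
\[
\Sy_0(X)=AX+X\cA^T,\qquad \Pi(X)=\sum_{k=1}^mN_kX\cN_k^T,\qquad \Sy=\Sy_0+\Pi .
\]
The matrix of $-\Sy$ is
\begin{equation}\label{eq:M}
M=-\cA\otimes I_n-I_r\otimes A-\sum_{k=1}^m\cN_k\otimes N_k .
\end{equation}
Algorithm~\ref{alg} states BIRKA in real arithmetic. The version in \cite{CA} first diagonalizes $\cA$, which replaces $M$ by a similar matrix.

\begin{algorithm}
\caption{BIRKA in Sylvester form \cite{BB}}\label{alg}
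Choose an initial iterate and repeat until convergence:
\begin{enumerate}
\item[a.] Solve $M\,vec(V)=vec(B\cB^T)$ and $M^Tvec(W)=vec(C^T\cC)$.
\item[b.] Compute orthonormal bases $V_r$ and $W_r$ of the ranges of $V$ and $W$.
\item[c.] With $U^T=(W_r^TV_r)^{-1}W_r^T$, set $\cA=U^TAV_r$, $\cN_k=U^TN_kV_r$, $\cB=U^TB$ and $\cC=CV_r$.
\end{enumerate}
\end{algorithm}

At a stable iterate with $M$ nonsingular, put
\begin{equation*}
J(\cz)=\|\cz\|_{H_2}^2-2\tr(CV\cC^T).
\end{equation*}
If $\zeta$ is stable, then $J(\cz)=\|\zeta-\cz\|_{H_2}^2-\|\zeta\|_{H_2}^2$, so BIRKA is derived from the first-order conditions for $J$ \cite{ZL,BB}. The definition of $J$ does not require $\|\zeta\|_{H_2}$ to be finite. We call $J$ the \emph{objective} of BIRKA.

A change of reduced coordinates replaces $\cA,\cN_k,\cB,\cC,V$ by $T^{-1}\cA T$, $T^{-1}\cN_kT$, $T^{-1}\cB$, $\cC T$, $VT^{-T}$. It preserves $J$ and the spectrum of $M$. We call an iterate \emph{normalized} if
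\begin{equation}\label{eq:D}
D:=-\cA-\cA^T-\sum_{k=1}^m\cN_k\cN_k^T-\cB\cB^T
\end{equation}
is positive definite. A normalized iterate is stable, since $\cL(I_r)\prec0$. Conversely, given a stable iterate and $\varepsilon>0$, solve $\cL(P_\varepsilon)=-\cB\cB^T-\varepsilon I_r$. The choice $T=P_\varepsilon^{1/2}$ normalizes it, with $D=\varepsilon P_\varepsilon^{-1}$.

Moreover, $\|\cC T\|_F\to\|\cz\|_{H_2}$ as $\varepsilon\to0$. Suppose that $M$ is nonsingular and $\|CV\|_F\le\eta$ at all normalized iterates of order $r$. Then $\tr(CV\cC^T)\le\eta\|\cz\|_{H_2}$ at all stable iterates of that order, and hence
\begin{equation}\label{eq:Jlower}
J(\cz)\ge\|\cz\|_{H_2}^2-2\eta\|\cz\|_{H_2}\ge-\eta^2 .
\end{equation}

\section{Invertibility at a Given Reduced Order}\label{sec:inv}

Let the \emph{critical order} $r_c(\zeta)$ be the smallest order of a stable iterate at which $M$ is singular, with $r_c(\zeta)=\infty$ if there is none. An iterate can be \emph{padded} by appending decoupled states with $\cA=-I$ and all other blocks zero. Padding preserves the stability of the iterate and the singularity of $M$. Thus the safe orders are exactly those below $r_c(\zeta)$. We first characterize this number and then bound it.

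\subsection{A Necessary and Sufficient Condition}\label{sec:rank}

The following lemma eliminates the iterate from the Sylvester equation.

\begin{lemma}\label{lem:elim}
Let $X\in\R^{n\times s}$.
\begin{enumerate}
\item[(a)] If $\Sy(X)+B\cB^T=0$ for an iterate of order $s$, then $\LL(XX^T)+BB^T\succeq XDX^T$.
\item[(b)] If $\rank X=s$ and $\LL(XX^T)+BB^T\succeq0$, then there is an iterate of order $s$ with $D\succeq0$ and $\Sy(X)+B\cB^T=0$.
\end{enumerate}
Both statements also hold with $B$ and $\cB$ deleted everywhere, including in \eqref{eq:D}.
\end{lemma}

\begin{proof}
Put $G=[N_1X,\ldots,N_mX,B]$ and $\cG=[\cN_1,\ldots,\cN_m,\cB]$, omitting the last blocks for the version without $B$. Then $D=-\cA-\cA^T-\cG\cG^T$, and the Sylvester equation is
\begin{equation}\label{eq:block}
AX+X\cA^T+G\cG^T=0 .
\end{equation}
Also,
\[
Y:=\LL(XX^T)+BB^T=AXX^T+XX^TA^T+GG^T .
\]
Substituting for $AX$ from \eqref{eq:block} gives $Y=XDX^T+(G-X\cG)(G-X\cG)^T$, which proves (a).

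For (b), change the coordinates of the full model so that $X=\begin{bmatrix}I_s\\0\end{bmatrix}$. Partition $AX=\begin{bmatrix}A_1\\A_2\end{bmatrix}$, $G=\begin{bmatrix}G_1\\G_2\end{bmatrix}$ and $Y$ accordingly. Then
\[
Y_{11}=A_1+A_1^T+G_1G_1^T,\qquad Y_{12}=A_2^T+G_1G_2^T,\qquad Y_{22}=G_2G_2^T .
\]
Since $Y\succeq0$, we have $Y_{12}=Y_{12}Y_{22}^+Y_{22}$ and $Y_{11}\succeq Y_{12}Y_{22}^+Y_{12}^T$, where $Y_{22}^+$ is the pseudoinverse \cite{Albert}. Hence $Z=-Y_{12}Y_{22}^+G_2$ satisfies $ZG_2^T=-Y_{12}$ and $ZZ^T\preceq Y_{11}$. If $s=n$, take $Z=0$. Define
\[
\cG=G_1+Z,\qquad \cA^T=-A_1-G_1\cG^T .
\]
The first block row of \eqref{eq:block} holds by definition. The second holds because $G_2\cG^T=G_2G_1^T-Y_{12}^T=-A_2$. Finally,
\[
D=A_1+A_1^T+G_1\cG^T+\cG G_1^T-\cG\cG^T=Y_{11}-ZZ^T\succeq0 .\qedhere
\]
\end{proof}

We now use the version without $B$. Suppose that $M$ is singular at a stable iterate of order $r$, which we may take to be normalized. Let $X\ne0$ satisfy $\Sy(X)=0$, and put $P=XX^T$. The matrix $-\cL(I_r)$ is positive definite, so Lemma~\ref{lem:elim}(a) gives
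\begin{equation}\label{eq:rank}
P\succeq0,\qquad 1\le\rank P\le r,\qquad \LL(P)\succeq\varepsilon P\quad\text{for some }\varepsilon>0 .
\end{equation}

Conversely, suppose that \eqref{eq:rank} holds, and write $P=XX^T$ with $X$ of full column rank $s\le r$. Apply Lemma~\ref{lem:elim}(b) with $A-\frac\varepsilon2I_n$ in place of $A$. It yields matrices $\cA_0$ and $\cN_k$ such that
\[
\Big(A-\frac\varepsilon2I_n\Big)X+X\cA_0^T+\sum_kN_kX\cN_k^T=0,\qquad \cA_0+\cA_0^T+\sum_k\cN_k\cN_k^T\preceq0 .
\]
With $\cA=\cA_0-\frac\varepsilon2I_s$, we obtain $\Sy(X)=0$ and $\cL(I_s)\preceq-\varepsilon I_s$. This iterate is stable, and padding brings it to order $r$. We have proved the following result.

\begin{theorem}\label{thm:rank}
For any bilinear system \eqref{eq:system} and any $r\ge1$, the matrix $M$ is singular at some stable iterate of order $r$ if and only if \eqref{eq:rank} has a solution. Thus $r_c(\zeta)$ is the smallest rank of a nonzero $P\succeq0$ that satisfies $\LL(P)\succeq\varepsilon P$ for some $\varepsilon>0$.
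\end{theorem}

The two known cases follow at once. If $\zeta$ is stable, then $\LL(P)\succeq0$ forces $P\preceq0$, and so $r_c(\zeta)=\infty$. If $\LL$ has an eigenvalue with positive real part, then fact~c gives $r_c(\zeta)\le n$.

\subsection{An Explicit Sufficient Condition}\label{sec:coercive}

Rank conditions are hard to check directly. We now consider systems with
\begin{equation}\label{eq:class}
H:=-\tfrac12(A+A^T)\succ0,\qquad N_k\succeq0\quad(k=1,\ldots,m).
\end{equation}
The matrix $A$ need not be symmetric, and $B$ and $C$ are arbitrary. Let $\lambda$ be the smallest eigenvalue of $H$, and define
\begin{equation}\label{eq:kappa}
\omega(x)=2\|x\|\,(x^THx)^{1/2},\qquad
\kappa=\max_{x\ne0}\frac{\big(\sum_k(x^TN_kx)^2\big)^{1/2}}{\omega(x)} .
\end{equation}
For boundary control, $\kappa$ is the constant in a discrete version of the trace inequality $f(0)^2\le2\|f\|_{L_2}\|f'\|_{L_2}$.

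We cannot assume any symmetry of the iterate. Instead, we construct an inner product adapted to it.

\begin{lemma}\label{lem:theta}
Let $\cA\in\R^{r\times r}$ satisfy $D_0:=-\cA-\cA^T\succ0$. Then there is $\Theta\succ0$ such that
\begin{equation}\label{eq:theta}
\cA^T\Theta+\Theta\cA=-2\Theta^{-1},
\end{equation}
and this matrix satisfies $\tr(\Theta D_0\Theta)=2r$.
\end{lemma}

Equation \eqref{eq:theta} describes a point on the central path of a monotone semidefinite complementarity problem, so the existence statement belongs to the theory of \cite{KSH}. We include a direct proof.

\begin{proof}
The linear map $\Phi(Y)=2\int_0^\infty e^{\cA^Tt}Ye^{\cA t}dt$ preserves the semidefinite order. For $0<\varepsilon\le1$, the continuous map $\Theta\mapsto\varepsilon I+\Phi(\Theta^{-1})$ therefore sends the compact convex set
\[
\{\Theta:\ \varepsilon I\preceq\Theta\preceq\varepsilon I+\Phi(I)/\varepsilon\}
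\]
into itself. By Brouwer's theorem it has a fixed point $\Theta_\varepsilon$, which satisfies
\begin{equation}\label{eq:thetaeps}
-\cA^T\Theta_\varepsilon-\Theta_\varepsilon\cA=2\Theta_\varepsilon^{-1}+\varepsilon D_0 .
\end{equation}
Multiplying by $\Theta_\varepsilon$ and taking traces gives
\[
\tr(\Theta_\varepsilon D_0\Theta_\varepsilon)=2r+\varepsilon\tr(\Theta_\varepsilon D_0).
\]
The left side is at least $\lambda_{\min}(D_0)\|\Theta_\varepsilon\|_F^2$, so $\Theta_\varepsilon$ stays bounded as $\varepsilon\to0$. By \eqref{eq:thetaeps}, so does $\Theta_\varepsilon^{-1}$. Any limit point is positive definite and has both stated properties.
\end{proof}

Fix a stable iterate of order $r$, normalize it, and take $\Theta$ from Lemma~\ref{lem:theta}. Put
\[
c_k=\|\Theta\cN_k\|_F,\qquad a=\Big(\sum_kc_k^2\Big)^{1/2},\qquad b=\|\Theta\cB\|_F .
\]
By \eqref{eq:D} and the trace identity in the lemma,
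\begin{equation}\label{eq:budget}
a^2+b^2=\tr\big(\Theta(D_0-D)\Theta\big)<2r .
\end{equation}
This is the only place where the reduced order enters.

On $\R^{n\times r}$, define an inner product and an energy by
\[
\langle X,Y\rangle_\Theta=\tr(X^TY\Theta),\qquad \En(X)=\tr(X^THX\Theta)+\tr(X^TX\Theta^{-1}).
\]
Write $\Theta=U\diag(\theta_1,\ldots,\theta_r)U^T$ with $U$ orthogonal, and let $x_j$ be the columns of $XU$. Then
\begin{equation}\label{eq:energy}
\En(X)=\sum_{j=1}^r\big(\theta_j\,x_j^THx_j+\theta_j^{-1}\|x_j\|^2\big)\ge\sum_{j=1}^r\omega(x_j),
\qquad \En(X)\ge\lambda\|X\|_\Theta^2 .
\end{equation}

First, consider the uncoupled part $\Sy_0$. Since $X\Theta X^T$ and $X^TX$ are symmetric, \eqref{eq:theta} gives
\begin{equation}\label{eq:S0}
\langle X,-\Sy_0(X)\rangle_\Theta=\tr(X^THX\Theta)-\tfrac12\tr\big(X^TX(\cA^T\Theta+\Theta\cA)\big)=\En(X).
\end{equation}

Next, consider the coupling $\Pi$. Writing $N_k=N_k^{1/2}N_k^{1/2}$, we have
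\[
|\langle Y,\Pi(X)\rangle_\Theta|=\Big|\sum_k\tr\big(Y^TN_kX(\Theta\cN_k)^T\big)\Big|
\le\sum_kc_k\,\|N_k^{1/2}Y\|_F\,\|N_k^{1/2}X\|_F .
\]
By \eqref{eq:kappa} and \eqref{eq:energy},
\[
\sum_kc_k\|N_k^{1/2}X\|_F^2=\sum_j\sum_kc_k\,x_j^TN_kx_j\le\kappa a\sum_j\omega(x_j)\le\kappa a\,\En(X),
\]
and the same holds for $Y$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:Pi}
|\langle Y,\Pi(X)\rangle_\Theta|\le\kappa a\,\En(X)^{1/2}\En(Y)^{1/2}.
\end{equation}

If $2r\kappa^2\le1$, then $\kappa a<1$ by \eqref{eq:budget}. Combining \eqref{eq:energy}--\eqref{eq:Pi}, we obtain
\begin{equation}\label{eq:coercive}
\langle X,-\Sy(X)\rangle_\Theta\ge(1-\kappa a)\,\En(X)\ge(1-\kappa a)\,\lambda\|X\|_\Theta^2 .
\end{equation}
Apply this to the real and imaginary parts of an eigenvector of $-\Sy$, and add. The eigenvalue then has real part at least $(1-\kappa a)\lambda>0$. This proves our second condition.

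\begin{theorem}\label{thm:coercive}
Assume \eqref{eq:class} and $2r\kappa^2\le1$. At every stable iterate of order $r$, the matrix $M$ is nonsingular and its eigenvalues have real part at least $(1-\kappa\sqrt{2r})\lambda$. In particular, $r_c(\zeta)>1/(2\kappa^2)$ for every system satisfying \eqref{eq:class} with $\kappa>0$.
\end{theorem}

For symmetric $A$ and $r=1$, the condition is also necessary. To see this, let $2\kappa^2>1$, take a unit maximizer $x$ in \eqref{eq:kappa}, and set $\cN_k=x^TN_kx$. Then $\sum_k\cN_k^2=4\kappa^2x^THx$. The largest eigenvalue $\sigma$ of $A+\sum_k\cN_kN_k$ therefore satisfies
\[
\sigma\ge-x^THx+\sum_k\cN_k^2>\tfrac12\sum_k\cN_k^2 .
\]
With $\cA=-\sigma$, the iterate is stable and $M$ is singular. Section~\ref{sec:heat} shows that the factor $2r$ is optimal at every order.

\section{Analysis}\label{sec:analysis}

We draw two consequences, neither of which requires a stable full model. The first concerns the linear solves, and the second concerns the optimization problem behind BIRKA.

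\subsection{Accuracy of the Linear Solves}\label{sec:solves}

Assume \eqref{eq:class} and $q:=\kappa\sqrt{2r}<1$, and keep the notation of Section~\ref{sec:coercive}. The operator $\Sy_0$ is invertible by \eqref{eq:S0}. If $Y=-\Sy_0^{-1}\Pi(X)$, then \eqref{eq:S0} and \eqref{eq:Pi} give
\[
\En(Y)=\langle Y,\Pi(X)\rangle_\Theta\le q\,\En(X)^{1/2}\En(Y)^{1/2}.
\]
Thus $\Sy_0^{-1}\Pi$ has norm at most $q$ with respect to $\En^{1/2}$.

Next, let $\widetilde V$ be an inexact solution with residual $R_B$, so that $M\,vec(\widetilde V)=vec(B\cB^T+R_B)$. Then $-\Sy(\widetilde V-V)=R_B$, and \eqref{eq:coercive} applies to $X=\widetilde V-V$. These two observations give the following corollary.

\begin{corollary}\label{cor:solves}
Assume \eqref{eq:class} and $q=\kappa\sqrt{2r}<1$. At every normalized iterate of order $r$, the iteration
\[
\Sy_0(V^{(j+1)})=-\Pi(V^{(j)})-B\cB^T
\]
satisfies $\En(V^{(j)}-V)\le q^{2j}\En(V^{(0)}-V)$. Moreover, any inexact solution satisfies
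\[
\|\widetilde V-V\|_\Theta\le\frac{\|R_B\|_\Theta}{(1-q)\lambda}.
\]
\end{corollary}

The norms here depend on the iterate, but the constants do not. Transposing both models preserves stability, $\kappa$ and $\lambda$. Hence the same bounds hold for $W$, with the normalization and weight of the transposed iterate.

The corollary also gives $J$ a meaning when $\|\zeta\|_{H_2}=\infty$. Let $\zeta_\ell$ consist of the Volterra kernels of $\zeta$ of degree at most $\ell$. Its norm is finite because $H\succ0$. If $V^{(0)}=0$, then $\tr(CV^{(\ell)}\cC^T)$ is the $H_2$ inner product of $\zeta_\ell$ and $\cz$, as follows from $-\Sy_0^{-1}(Y)=\int_0^\infty e^{At}Ye^{\cA^Tt}dt$. Under the hypotheses of the corollary, we therefore have
\[
J(\cz)=\lim_{\ell\to\infty}\Big(\|\zeta_\ell-\cz\|_{H_2}^2-\|\zeta_\ell\|_{H_2}^2\Big).
\]
The convergence of the corresponding series for $V$ and $W$ is a hypothesis of the interpolation theory in \cite[Lemma~3.1]{FG}.

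\subsection{Optimality Without a Finite $H_2$-Norm}\label{sec:optimal}

A slightly stronger form of the rank condition guarantees that $J$ has a minimizer. Rank-constrained matrix inequalities have been used in linear model reduction before \cite{Gri}. The one below comes from Lemma~\ref{lem:elim}.

\begin{theorem}\label{thm:optimal}
Suppose that no $P\succeq0$ with $1\le\rank P\le r$ satisfies $\LL(P)\succeq0$. Then $J$ is defined at all stable iterates of order $r$ and attains its minimum among them. The minimum is $-\eta_r^2$, where
\begin{equation}\label{eq:eta}
\eta_r^2=\max\big\{\tr(CPC^T):\ P\succeq0,\ \rank P\le r,\ \LL(P)+BB^T\succeq0\big\}.
\end{equation}
\end{theorem}

\begin{proof}
By the hypothesis and Lemma~\ref{lem:elim}(a) without $B$, the operator $\Sy$ is invertible at every iterate of order at most $r$ with $D\succeq0$. In particular, $J$ is defined at all stable iterates of order $r$.

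The feasible set in \eqref{eq:eta} is closed and contains $0$. It is also bounded. Otherwise, a limit point of $P/\|P\|$ along a feasible sequence with $\|P\|\to\infty$ would violate the hypothesis. Hence the maximum exists. At a normalized iterate, $VV^T$ is feasible by Lemma~\ref{lem:elim}(a). Thus $\|CV\|_F\le\eta_r$, and \eqref{eq:Jlower} gives $J\ge-\eta_r^2$.

If $\eta_r=0$, equality holds for $\cC=0$. Otherwise, write a maximizer as $XX^T$ with $X$ of full column rank $s\le r$. Lemma~\ref{lem:elim}(b) gives an iterate of order $s$ with $D\succeq0$ and $V=X$. We claim that this iterate is stable.

If it is not, fact~c gives a nonzero $Q\succeq0$ and $\alpha\ge0$ with $\cL^*(Q)=\alpha Q$. Then
\[
0\le\alpha\tr Q=\tr\big(Q\,\cL(I_s)\big)=-\tr(QD)-\tr(\cB^TQ\cB)\le0 .
\]
Consequently, $Q\cB=0$ and
\[
\cA^TQ+Q\cA+\sum_k\cN_k^TQ\cN_k=0 .
\]
Let $v\in\ker Q$. Evaluating the quadratic form of this identity at $v$ gives $Q\cN_kv=0$ for all $k$. Applying the identity to $v$ then gives $Q\cA v=0$. It follows that the subspace $\{Y\in\R^{n\times s}:YQ=0\}$ is invariant under $\Sy$. This subspace contains $B\cB^T$, so it also contains $X=-\Sy^{-1}(B\cB^T)$. Since $X$ has full column rank, $Q=0$, a contradiction.

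Finally, put $\cC=CX$. The solution of $\cL(\check P)=-\cB\cB^T$ satisfies $\cL(I_s-\check P)=-D$, and so $\check P\preceq I_s$. Hence
\[
J(\cz)\le\|CX\|_F^2-2\|CX\|_F^2=-\eta_r^2 .
\]
Padding to order $r$ does not change $J$.
\end{proof}

\begin{corollary}\label{cor:bound}
Assume \eqref{eq:class} and $2r\kappa^2<1$, and let $\beta^2=\max_{x\ne0}\|B^Tx\|^2/\omega(x)$. Then Theorem~\ref{thm:optimal} applies, and
\[
\eta_r^2\le\frac{\beta^2\|C\|^2}{\sqrt\lambda}\cdot\frac{r}{1-2r\kappa^2}.
\]
\end{corollary}

\begin{proof}
A matrix $P$ violating the hypothesis of Theorem~\ref{thm:optimal} would solve \eqref{eq:rank} for the system with $A+\varepsilon I$ in place of $A$, for every $\varepsilon>0$. For small $\varepsilon$, that system still satisfies the hypotheses of Theorem~\ref{thm:coercive}. This contradicts Theorem~\ref{thm:rank}.

At a normalized iterate, \eqref{eq:coercive} and \eqref{eq:energy} give
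\[
(1-\kappa a)\En(V)\le\tr(V^TB\cB^T\Theta)\le b\,\|B^TV\|_F\le b\beta\,\En(V)^{1/2}.
\]
Using \eqref{eq:budget}, we obtain
\[
\En(V)\le\beta^2\frac{2r-a^2}{(1-\kappa a)^2}\le\frac{2r\beta^2}{1-2r\kappa^2},
\]
where the last step follows from $(a-2r\kappa)^2\ge0$. Also, $\En(V)\ge2\sqrt\lambda\,\|V\|_F^2$ by \eqref{eq:energy}. This bounds $\|CV\|_F^2$ by the stated quantity, and \eqref{eq:Jlower} completes the proof.
\end{proof}

\section{Model Problems}\label{sec:models}

We examine two models by exact calculation. The first shows that Theorem~\ref{thm:coercive} needs semidefinite coupling. The second shows that its constant cannot be improved.

\subsection{A Two-State Model}\label{sec:two}

For $\nu>0$ and $0<\varepsilon<\nu^4/6$, let $m=1$ and
\[
A=-\begin{bmatrix}1&0\\0&\varepsilon\end{bmatrix},\qquad N_1=\nu\begin{bmatrix}0&1\\1&0\end{bmatrix}.
\]
Here $N_1$ is symmetric but indefinite. Since $|x^TN_1x|=2\nu|x_1x_2|\le\nu\,\omega(x)$, we have $\kappa\le\nu$. On the other hand, $P=\diag(1,3/\nu^2)$ gives
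\[
\LL(P)=\diag\big(1,\ \nu^2-6\varepsilon/\nu^2\big)\succ0 .
\]
By Theorem~\ref{thm:rank}, $r_c(\zeta)\le2$, however small $\nu$ is.

\subsection{A Heat Transfer Model}\label{sec:heat}

We take the heat transfer model of \cite{BD,BB} in the form used in Section~5.2 of \cite{CA}. It discretizes the heat equation on the unit square, with controlled Robin conditions on two adjacent edges and zero Dirichlet conditions on the other two. There are $K^2$ grid points, and $h=1/(K+1)$. We scale both inputs by $\gamma>0$; the choice in \cite{CA} is $\gamma=1$.

Let $e\in\R^K$ be the vector of ones, let $e_1$ be the first coordinate vector, and put $E=e_1e_1^T$. Let $L$ be the $K\times K$ tridiagonal matrix with diagonal $(1,2,\ldots,2)$ and off-diagonal entries $-1$. Thus $v^TLv=\sum_{i=1}^K(v_i-v_{i+1})^2$, where $v_{K+1}=0$. After reversing the numbering in the second space direction, the model is
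\begin{equation}\label{eq:heat}
\begin{gathered}
A=-\frac1{h^2}(L\otimes I+I\otimes L),\qquad N_1=\frac\gamma hE\otimes I,\qquad N_2=\frac\gamma hI\otimes E,\\
B=\frac\gamma h\,[\,e_1\otimes e,\ \ e\otimes e_1\,],\qquad C=\frac1{K^2}(e\otimes e)^T .
\end{gathered}
\end{equation}

We first determine when its norm is finite. Put $\Delta=L\otimes I+I\otimes L$, $f=e_1\otimes e_1$ and $R_K=f^T\Delta^{-1}f$.

\begin{theorem}\label{thm:norm}
The model \eqref{eq:heat} is stable if $\gamma^2R_K<1$, and has infinite $H_2$-norm otherwise. Moreover,
\begin{equation}\label{eq:RK}
\tfrac12\log(K+1)\le R_K\le1+\log(2K).
\end{equation}
Hence, for every $\gamma>0$, the $H_2$-norm is infinite on all sufficiently fine meshes.
\end{theorem}

\begin{proof}
After a permutation of the tensor factors, the matrix of $h^2\LL$ is $Z\otimes I+I\otimes Z$, where $Z=-\Delta+\gamma^2ff^T$. It is negative definite exactly when $\gamma^2R_K<1$. The matrix of $\LL$ is symmetric and irreducible, with nonnegative off-diagonal entries. Its largest eigenvalue $\alpha$ is therefore simple and has a positive eigenvector. Both $BB^T$ and $C^TC$ are nonzero and entrywise nonnegative. Thus the integrand in \eqref{eq:h2} is asymptotic to a positive multiple of $e^{\alpha t}$, and the integral diverges if $\alpha\ge0$.

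The bounds \eqref{eq:RK} are standard estimates for electrical networks \cite[Chapter~2]{LP}. The number $R_K$ is the effective resistance from the corner $(1,1)$ of the square grid to the grounded nodes that have an index equal to $K+1$. For $k=1,\ldots,K$, the $2k$ edges leaving $\{1,\ldots,k\}^2$ form a cut, and these cuts are disjoint. The Nash-Williams inequality gives $R_K\ge\sum_{k=1}^K1/(2k)$.

For the upper bound, consider the node $(i,j)$ and put $k=i+j-1$. Send the amount $i/(k(k+1))$ to $(i+1,j)$ and the amount $j/(k(k+1))$ to $(i,j+1)$. This defines a unit flow in which the node carries $1/k$. By Thomson's principle, $R_K$ is at most the energy of this flow, which is at most $\sum_{k=1}^{2K-1}1/k$.
\end{proof}

A logarithmic divergence of this kind is familiar from second-moment calculations for marginally relevant disordered systems \cite{CSZ}. For model reduction, it means that no argument based on stability of the full model can cover all meshes. The following threshold does.

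\begin{theorem}\label{thm:heat}
Consider the model \eqref{eq:heat} with fixed $\gamma>0$ and $r\ge1$.
\begin{enumerate}
\item[(a)] If $2r\gamma^2\le1$, then for every $K$ the matrix $M$ is nonsingular at all stable iterates of order $r$, and $J$ attains its minimum among them.
\item[(b)] If $2r\gamma^2<1$, then for every $K$ and every such iterate, the eigenvalues of $M$ have real part at least $4(1-\gamma\sqrt{2r})$, and
\[
J(\cz)\ge-\frac{\sqrt2\,r\gamma^2}{1-2r\gamma^2}.
\]
\item[(c)] If $2r\gamma^2>1$, then for all sufficiently large $K$ there is a stable iterate of order $r$ at which $M$ is singular. Moreover, $J$ is unbounded below on the stable iterates of order $r$ at which it is defined.
\end{enumerate}
In particular, $r_c(\zeta)=\lfloor1/(2\gamma^2)\rfloor+1$ for all sufficiently large $K$.
\end{theorem}

\begin{proof}
\emph{Parts (a) and (b).} The model satisfies \eqref{eq:class} with $H=-A$. Regard $x\ne0$ as an array $(x_{ij})$ with $x_{K+1,j}=0$, and let $d=x^T(L\otimes I)x>0$. Telescoping and the Cauchy--Schwarz inequality give
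\[
\sum_jx_{1j}^2=\sum_{i,j}(x_{ij}-x_{i+1,j})(x_{ij}+x_{i+1,j})\le d^{1/2}\big(4\|x\|^2-d\big)^{1/2}<2\|x\|d^{1/2}.
\]
The same argument applies to the other edge. Squaring and adding yields $\sum_k(x^TN_kx)^2<\gamma^2\omega(x)^2$. The maximum in \eqref{eq:kappa} is attained, so
\begin{equation}\label{eq:kappagamma}
\kappa<\gamma .
\end{equation}
Part (a) now follows from Theorem~\ref{thm:coercive} and Corollary~\ref{cor:bound}.

Let $\mu_1\le\cdots\le\mu_K$ be the eigenvalues of $L$. Since $v_i^2\le(K+1-i)\,v^TLv$, we have $\mu_1\ge2/(K(K+1))$. Hence $\lambda=2\mu_1/h^2\ge4$. Also,
\[
\|B^Tx\|^2\le\frac{\gamma K}{h}\big(x^TN_1x+x^TN_2x\big)\le\sqrt2\,\gamma^2K(K+1)\,\omega(x).
\]
As $\|C\|=1/K$, this gives $\beta^2\|C\|^2\le2\sqrt2\,\gamma^2$. Substitution in Theorem~\ref{thm:coercive} and Corollary~\ref{cor:bound} proves (b).

\emph{Part (c).} We construct an iterate with $r$ widely separated time scales. For $s>0$, let $g_K(s)=e_1^T(L+sI)^{-1}e_1$. Taking a Schur complement gives
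\begin{equation}\label{eq:g}
g_K(s)=\Big(s+\frac1{1+g_{K-1}(s)}\Big)^{-1},\qquad g_0(s)=0 .
\end{equation}
The right side is increasing in $g_{K-1}(s)$ and bounded by $1/s$. Thus $g_K(s)$ increases with $K$ to the positive fixed point
\[
g_\infty(s)=\frac2{s+\sqrt{s^2+4s}} .
\]
Note that $\sqrt s\,g_\infty(s)\to1$ as $s\to0$.

For $0<\delta<1$ and $j=1,\ldots,r$, put $\sigma_j=\delta^j$ and $\phi_j=\sqrt{2\sigma_j}$. Define
\[
\rho=\sum_{i,j=1}^r\frac{\phi_i\phi_j}{\sigma_i+\sigma_j},\qquad \Psi_K(\mu)=\sum_{j=1}^r\phi_j\,g_K(\sigma_j+\mu).
\]
As $\delta\to0$, we have $\rho\to r$ and $\Psi_\infty(0)\to\sqrt2\,r$. Since $2r\gamma^2>1$, we can fix $\delta$ so that $\rho<\gamma^2\Psi_\infty(0)^2$. Next, $\mu_1\le e^TLe/K=1/K$ and $|g_K'(s)|\le s^{-2}$, so $\Psi_K(\mu_1)\to\Psi_\infty(0)$. For all sufficiently large $K$, therefore,
\begin{equation}\label{eq:t0}
t_0^2\rho<\gamma^2,\qquad\text{where } t_0=1/\Psi_K(\mu_1).
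\end{equation}

Let $\Sigma=\diag(\sigma_j)$, let $\phi=(\phi_j)$, and let $\one\in\R^r$ be the vector of ones. For $0\le t\le t_0$, consider the iterate
\[
\cA=-\frac1{h^2}\Sigma,\quad \cN_1=\frac t{\gamma h}\one\phi^T,\quad \cN_2=0,\quad \cB=\frac1{\gamma h}[\,\one,\ 0\,],\quad \cC=\phi^T .
\]
To check its stability, take $P=\big(1/(\sigma_i+\sigma_j)\big)_{i,j}+\frac\varepsilon2\Sigma^{-1}\succ0$. Then
\[
h^2\cL(P)=-\varepsilon I-\Big(1-\frac{t^2}{\gamma^2}(\rho+\varepsilon r)\Big)\one\one^T ,
\]
which is negative definite for small $\varepsilon>0$ by \eqref{eq:t0}. Thus the iterates are stable on the whole interval $[0,t_0]$. Their $H_2$-norms are continuous in $t$, and hence bounded.

Let $w_1,\ldots,w_K$ be orthonormal eigenvectors of $L$ corresponding to $\mu_1,\ldots,\mu_K$, with $w_1$ entrywise positive. Expand the $j$th column of $V$ as $\sum_iv_{ji}\otimes w_i$. The equation $\Sy(V)+B\cB^T=0$ becomes
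\[
\big(L+(\mu_i+\sigma_j)I\big)v_{ji}=\xi_ie_1,\qquad \xi_i=w_i^Te+t\sum_l\phi_l\,e_1^Tv_{li}.
\]
Eliminating the vectors $v_{ji}$ leaves the scalar equations
\[
\big(1-t\Psi_K(\mu_i)\big)\xi_i=w_i^Te,\qquad i=1,\ldots,K .
\]
The homogeneous equation reduces in the same way, with zero right-hand sides. Since $\Psi_K$ is decreasing, $M$ is nonsingular for $t<t_0$ and singular at $t=t_0$. For $t<t_0$,
\[
\tr(CV\cC^T)=\frac1{K^2}\sum_{i=1}^K\frac{(w_i^Te)^2}{1-t\Psi_K(\mu_i)}\sum_{j=1}^r\phi_j\,e^T\big(L+(\mu_i+\sigma_j)I\big)^{-1}e_1 .
\]
The inverses here are entrywise positive, so all terms are nonnegative. The term $i=1$ tends to $+\infty$ as $t\uparrow t_0$. Hence $J\to-\infty$.
\end{proof}

Part (c) shows that the factor $2r$ in Theorem~\ref{thm:coercive} cannot be replaced by any positive $c<2r$. Indeed, take $\gamma^2=1/c$. Then $c\kappa^2<1$ by \eqref{eq:kappagamma}, but on fine meshes $M$ is singular at some stable iterate of order $r$.

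For small $\gamma$, the meshes in part (c) are very fine. A singular matrix at a stable iterate requires $\gamma^2R_K\ge1$, and hence $K\ge\frac12\exp(\gamma^{-2}-1)$. Without scaling, however, three points per direction already suffice.

\begin{corollary}\label{cor:unscaled}
For $\gamma=1$ and every $K\ge3$, the model \eqref{eq:heat} has infinite $H_2$-norm and $r_c(\zeta)=1$. Its objective $J$ is unbounded below at every order $r\ge1$.
\end{corollary}

\begin{proof}
By \eqref{eq:g}, $g:=g_K(1/4)\ge g_3(1/4)=260/181>\sqrt2$. Take the scalar iterate
\[
\cA=-\frac1{2h^2},\qquad \cN_1=\cN_2=\frac th,\qquad \cB=[\,1,\ 0\,],\qquad \cC=1 .
\]
It is stable for $0\le t\le1/g$, since $2t^2<1$ there. We have
\[
h^2M=\big(L+\tfrac14I-tE\big)\otimes I+I\otimes\big(L+\tfrac14I-tE\big).
\]
This matrix is positive definite for $t<1/g$. At $t=1/g$, its kernel is spanned by the positive vector $v\otimes v$, where $v=(L+\frac14I)^{-1}e_1$. Thus $r_c(\zeta)=1$. The model is therefore not stable, and Theorem~\ref{thm:norm} gives $\|\zeta\|_{H_2}=\infty$.

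Both $C^T$ and $B\cB^T$ have positive inner product with $v\otimes v$. Consequently, $CM^{-1}B\cB^T\to+\infty$ as $t\uparrow1/g$, while $\|\cz\|_{H_2}$ stays bounded. Hence $J\to-\infty$. Padding covers the higher orders.
\end{proof}

The corollary applies to the meshes $K=10$, $100$ and $200$ used in \cite{CA}. It does not contradict the runs reported there, since a run may avoid the singular iterates and approach a stationary point. It does show that, for these models, invertibility of $M$ cannot be inferred from stability of the iterate, and that no stationary point is a global minimizer of $J$.

\section{Conclusions}\label{sec:concl}

The linear systems of BIRKA are nonsingular at all stable iterates precisely when the reduced order is below a critical order. This order is the smallest rank of a nonzero positive semidefinite solution of a Lyapunov inequality for the full model. For a strictly dissipative $A$ and symmetric positive semidefinite $N_k$, it exceeds $1/(2\kappa^2)$. When $2r\kappa^2<1$, we also obtain error bounds for the linear solves and a minimizer of the objective, whether or not the $H_2$-norm is finite. For the heat transfer model, the mesh-independent threshold is exactly $2r\gamma^2=1$. An input scaling that is to work on all meshes must therefore depend on the reduced order.

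Our results concern the linear systems at stable iterates. They do not show that the next iterate is stable, that $W_r^TV_r$ is invertible, or that BIRKA converges. It remains to describe the stable iterates that are safe above the critical order, and to determine when a run stays among them. Another open direction is an explicit bound for nonsymmetric coupling, such as that produced by Carleman bilinearization. Section~\ref{sec:two} shows that such a bound needs more information than $\kappa$.

\end{document}
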